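# Optimal Bucketing for Sampling Order Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Monte Carlo studies often need many independent copies of $X_{(k,n)}$, the $k$th smallest of $n$ draws from a continuous distribution $F$. Bucketed rejection sampling produces them from draws of $F$ and the values of $F$ at $m-1$ thresholds. For the median, it spends $O(\sqrt n+n/m)$ draws per copy. We ask how few draws any algorithm with the same information needs, if the total variation error of the whole batch must vanish as the batch grows. The answer is exactly the $m$th eigenvalue $\lambda_m$ of an explicit Sturm–Liouville equation. The unique optimal quantiles to use as thresholds are the zeros of the $m$th eigenfunction.

Writing $g_*$ for the maximum of the $\mathrm{Beta}_{k,n-k+1}$ density, we prove that $\lambda_m=g_*\big(1+\Theta(e^{-2\pi m/\sqrt7})\big)$, uniformly over $m\ge2$ and $1<k<n$. A median costs $n-O(\sqrt n)$ draws with no threshold and $\Theta(\sqrt n)$ with a single one. If no error is allowed, the optimal cost of a median is instead $\Theta\big(\sqrt{n\log^{(r)}n}\big)$, where the logarithm is iterated $r=\lfloor (m-1)/2\rfloor$ times.

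## 1 Introduction

Suppose that draws from $F$ come from an expensive simulator, and that only a few quantiles of $F$ are known. The obvious way to obtain $M$ independent copies of $X_{(k,n)}\sim F_{k,n}$ takes $nM$ draws. The manuscript *Efficiently Sampling Order Statistics* [1] does better by cutting the line into $m$ buckets of known probability. Its vanilla rejection sampler (RS) first decides which bucket each copy falls in. It then builds each copy from a few draws in that bucket.

Choosing good buckets for this sampler leaves open whether the sampler itself makes good use of them. Savings are possible even when nothing is known about $F$. To obtain two independent medians of three, return the 2nd and 4th smallest of five draws with probability $3/5$, and otherwise the 3rd and 4th smallest of six, in random order. This uses $5.4$ draws on average. It is exact because, for $u<v$,
$$72\,u(1-u)v(1-v)=\tfrac35\cdot120\,u(v-u)(1-v)+\tfrac25\cdot180\,u^2(1-v)^2 .$$

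Our question is what $m$ buckets are worth: how many draws per copy are needed when both the buckets and the algorithm are chosen optimally?

### 1.1 Our Contributions

Call a sampler *faithful* if the joint total variation error of its $M$ outputs tends to zero as $M\to\infty$. We determine the optimal faithful cost of every bucketing (Theorem 4.1) and the best bucketing for every $m$ (Theorem 5.1). Knowing $m-1$ expectations of other bounded functions does no better (Theorem 5.2).

The excess of the optimal cost over its limit $g_*$ decays geometrically in $m$. The base is $e^{2\pi/\sqrt7}\approx10.75$, whatever $k$ and $n$ are (Theorem 5.3). For exact samplers of the median, we determine the optimal cost up to absolute constants (Theorem 5.4). All lower bounds cover arbitrary sequential algorithms, including those that estimate $F$.

| Buckets | Vanilla RS [1] (exact) | Optimal exact | Optimal faithful |
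|---|---|---|---|
| $1$ | $n$ | $\Theta(n)$ | in $[n-2g_*,\,n)$ |
| $2$ | $\Theta(n)$ | $\Theta(n)$ | in $(g_*,\,2g_*]$ |
| $3$ or $4$ | $\Theta(n)$ | $\Theta(\sqrt{n\log n})$ | in $(g_*,\,2g_*)$ |
| $m\ge2$ | $\Theta(\sqrt n+n/m)$ | $\Theta\big(\sqrt{n\log^{(r)}n}\big)$ | $g_*\big(1+\Theta(e^{-2\pi m/\sqrt7})\big)$ |

Table 1: Draws per median under the best bucketing. Here $g_*\sim\sqrt{2n/\pi}$ and $r=\lfloor(m-1)/2\rfloor$.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 treats a given bucketing, and Section 5 optimizes over bucketings. Proofs are in the appendix.

## 2 Related Work

The classical generators of Devroye 1986 [2] and Hörmann–Derflinger 2002 [3] evaluate $F$, its inverse or its density. Letac 1975 [4] and Block–Polyanskiy 2023 [5] study the optimality of rejection sampling when the likelihood ratio is available. In our setting that ratio depends on the unknown $F$.

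The closest work is [1], from which we take the buckets, the sharing of draws across a batch, and the local representation of an order statistic. Its Theorem 5.2 gives the cost $g_*+O(n/m)$ for vanilla RS. Its experiments suggest faster convergence for optimized buckets. We know of no earlier lower bound for general algorithms with this information.

Exact simulation from an unknown source is the subject of Bernoulli factories (Keane–O'Brien 1994 [6], Nacu–Peres 2005 [7]). That literature uses expansions with nonnegative coefficients to build algorithms and information inequalities to limit them (see Mendo 2016 [8]). We borrow both ideas. Simulating a less informative Gaussian experiment by adding noise is classical (Hansen–Torgersen 1974 [9]). Axelrod et al. 2022 [10] amplify samples by matching a finite-dimensional statistic and then filling in the data. Our sampler has the same outline, but the filling in must work without a parametric model or any smoothness of $F$.

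Fisher 1925 [11] found that the median of a Laplace sample loses information of order $\sqrt n$, which anticipates our bound for one bucket. Di Tillio–Ottaviani–Sørensen 2026 [12] compare the informativeness of order statistics across sample sizes, under a monotone likelihood ratio assumption.

On the spectral side, the optimality of nodal sets is familiar from minimal partitions (Helffer et al. 2009 [13]) and $n$-widths (Melkman–Micchelli 1978 [14]). Geometric accumulation of eigenvalues is known for inverse-square potentials (Kirsch–Simon 1988 [15]), and our count of distant zeros follows Bargmann 1952 [16]. What we add is the identification of sampling cost with such a spectrum, together with estimates uniform in $k$, $n$ and $m$.

## 3 Overview

Fix $1<k<n$, and put $a=k-1$ and $b=n-k$. Define
$$g(u)=\frac{n!}{a!\,b!}u^a(1-u)^b,\qquad \kappa(u)=-(\log g)''(u)=\frac a{u^2}+\frac b{(1-u)^2}.$$
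If $G$ is the CDF of $g$, then $F_{k,n}=G\circ F$. The mode of $g$ is $p=a/(a+b)$. We write $g_*=g(p)$, which is the constant called $C^*_{RS}$ in [1].

**Definition 1.** *An $m$-bucketing consists of thresholds $x_1<\dots<x_{m-1}$ and levels $0=t_0<t_1<\dots<t_m=1$. Its class $\mathcal F$ contains all continuous CDFs with $F(x_j)=t_j$ for $0<j<m$. We write $I_j=[t_{j-1},t_j]$, $\alpha_j=t_j-t_{j-1}$ and $\omega_j=G(t_j)-G(t_{j-1})$.*

**Definition 2.** *Given a batch size $M$, a sampler takes i.i.d. draws from an unknown $F\in\mathcal F$ up to a stopping time $N$, and returns $Y_1,\dots,Y_M$. It may use independent randomness. It is* faithful *if*
$$\sup_{F\in\mathcal F}\delta_{TV}\big(\mathrm{Law}(Y_1,\dots,Y_M),\,F_{k,n}^{\otimes M}\big)\to0\qquad(M\to\infty),$$
*and* exact *if this distance is always zero. Its cost is $\limsup_M\sup_{F\in\mathcal F}\mathbb E_F(N)/M$. The infimum of the cost is $C(\boldsymbol t)$ over faithful samplers and $C^{\rm ex}(\boldsymbol t)$ over exact ones.*

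These infima depend only on the levels $\boldsymbol t$, since an increasing homeomorphism of $\mathbb R$ can move the thresholds anywhere.

### 3.1 Solution Overview

All our upper bounds use the batching scheme of [1, Section 7.2.1]. Within each bucket, a *continuous sampler* selects outputs from the draws using only comparisons and independent randomness.

**Algorithm 1** Batch Meta-Algorithm

**Require:** $M$, a bucketing, and a continuous sampler for each bucket.
**Ensure:** $Y_1,\dots,Y_M$.

1. Draw $(M_1,\dots,M_m)\sim\mathrm{Multinomial}(M;\omega_1,\dots,\omega_m)$.
2. Sampler $j$ announces how many draws $N_j$ it needs for $M_j$ outputs.
3. Draw from $F$ until every bucket $j$ holds at least $N_j$ draws. Pass the first $N_j$ to sampler $j$.
4. **return** all selected draws in uniformly random order.

Suppose $\mathbb E(N_j)=c_j\alpha_jM+O(1)$ and $\mathrm{Var}(N_j)=O(M)$. The time needed to fill bucket $j$ then has mean $c_jM+O(1)$ and variance $O(M)$, so the cost is $\max_jc_j$. Writing each draw as $F^{-1}(U)$, we may analyze the algorithm with $F$ uniform on $[0,1]$.

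Let $Y$ be the $k$th smallest of $n$ uniform variables. For an interval $J=[s,t]$, let $\omega(J)=G(t)-G(s)$, and let $P_J$ be the law of $(Y-s)/(t-s)$ given $Y\in J$. Under this conditioning, let $n_T$ count the variables in $J$, and let $k_T$ be the rank of $Y$ among them. Given these counts, the variables in $J$ are i.i.d. uniform. Hence $P_J$ is the law of the $k_T$th smallest of $n_T$ fresh uniforms [1, Theorem 4.1]. Conditioning on $Y$ gives
$$\mu(J):=\mathbb E(n_T\mid Y\in J)=1+\mathbb E\Big(a\frac{Y-s}{Y}+b\frac{t-Y}{1-Y}\,\Big|\,Y\in J\Big).\tag{1}$$

Vanilla RS applies this representation to each $I_j$, at cost $\max_j\omega_j\mu(I_j)/\alpha_j$. By (1), $\mu(I_j)\ge\min(a,b)\alpha_j$, so this cost is at least $\min(a,b)/m$. For the median, removing the term $n/m$ therefore requires a different continuous sampler.

## 4 Continuous Sampler

We first attach a number to each bucket.

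**Definition 3.** *A test function is a Lipschitz function $H$ on $[0,1]$ with $H(0)=H(1)=0$. Put*
$$D(H)=\int_0^1H'^2,\qquad Q(H)=\int_0^1\frac{((gH)')^2}{g}=\int_0^1g\,(H'^2+\kappa H^2).\tag{2}$$
*For an interval $I$, let $\Lambda(I)$ be the supremum of $Q(H)/D(H)$ over nonzero test functions supported in $I$.*

The two expressions for $Q$ agree by integration by parts, since $g'^2/g-g''=g\kappa$. Concentrating $H$ near a point shows that $\Lambda(I)\ge\max_Ig$. Along the perturbation $F+\epsilon H(F)$, the Fisher information of one draw is $D(H)$ and that of one order statistic is $Q(H)$.

**Theorem 4.1.** *For every bucketing, $C(\boldsymbol t)=\max_j\Lambda(I_j)$.*

### 4.1 Continuous Problem Solution

To attain this cost, we subdivide a bucket at some of the draws themselves, which we call *landmarks*. The landmarks are also outputs. We randomize their ranks so that they fluctuate like the corresponding quantiles of an ideal batch. Between landmarks we run vanilla RS, as if their levels were known.

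Fix $I=[s,t]$, a number $\lambda>\Lambda(I)$, and a mesh $s=\tau_0<\dots<\tau_d=t$ with cells $J_l=[\tau_{l-1},\tau_l]$. Define covariance matrices on $\mathbb R^{d-1}$ by
$$y^\top\Sigma^{-1}y=\sum_{l=1}^d\frac{\big(g(\tau_l)y_l-g(\tau_{l-1})y_{l-1}\big)^2}{\omega(J_l)},\qquad y^\top\Sigma_0^{-1}y=\lambda\sum_{l=1}^d\frac{(y_l-y_{l-1})^2}{|J_l|},$$
where $y_0=y_d=0$. Let $H_y$ interpolate the points $(\tau_l,y_l)$ linearly and vanish outside $I$. Cauchy–Schwarz on each cell gives
$$y^\top\Sigma^{-1}y\le Q(H_y)\le\lambda D(H_y)=y^\top\Sigma_0^{-1}y .$$
Thus $\Sigma-\Sigma_0$ is positive semidefinite, as step 2 below requires.

**Algorithm 2** Landmark Sampler

**Require:** an output count $M'$, and $N'=\lceil\lambda|I|\nu\rceil$ draws from the bucket, where $\nu=M'/\omega(I)$.
**Ensure:** $M'$ of the draws.

1. Set $r_l=\lfloor\nu(G(\tau_l)-G(s))\rfloor$ for $0<l<d$, with $r_0=0$ and $r_d=M'+1$.
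2. Draw $\xi\sim\mathcal N(0,\Sigma-\Sigma_0)$. Set $R_l=\lfloor N'(\tau_l+\xi_l/\sqrt\nu-s)/|I|\rfloor$ for $0<l<d$.
3. Output the draws of ranks $R_1,\dots,R_{d-1}$. These landmarks split the other draws into $d$ gaps. Shuffle each gap.
4. In gap $l$, repeat $r_l-r_{l-1}-1$ times: sample $(k_T,n_T)$ for the interval $J_l$, and output the $k_T$th smallest of the next $n_T$ unused draws.
5. If a step is impossible, declare failure and return any $M'$ draws instead.

## 5 Bucketing Problem

### 5.1 Bucketing Problem Solution

For $\lambda>g_*$, consider the equation
$$\big((\lambda-g)H'\big)'+g\kappa H=0\quad\text{on }(0,1).\tag{3}$$
An *eigenfunction* is a nonzero solution in $C^1[0,1]$ with $H(0)=H(1)=0$. The corresponding $\lambda$ is an *eigenvalue*.

**Theorem 5.1.** *The eigenvalues form an infinite sequence $\lambda_1>\lambda_2>\cdots$. The eigenfunction for $\lambda_m$ is unique up to scale and has exactly $m-1$ zeros in $(0,1)$. Every $m$-bucketing has $C(\boldsymbol t)\ge\lambda_m$, with equality if and only if $t_1,\dots,t_{m-1}$ are these zeros.*

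Quantiles are optimal within a much larger family of side information.

**Theorem 5.2.** *Let $\varphi_1,\dots,\varphi_{m-1}$ be bounded and measurable, and let $F_0$ be continuous. Any sampler that is faithful on the class of continuous $F$ with $\int\varphi_i\,dF=\int\varphi_i\,dF_0$ for all $i$ has cost at least $\lambda_m$.*

### 5.2 Sampling Complexity Analysis

**Theorem 5.3.** *We have $n-2g_*\le\lambda_1<n$ and $\lambda_2\le2g_*$. There are absolute constants $c_1,c_2>0$ such that, for all $1<k<n$ and $m\ge2$,*
$$c_1e^{-2\pi m/\sqrt7}\le\frac{\lambda_m}{g_*}-1\le c_2e^{-2\pi m/\sqrt7}.$$

The exponent is universal because the curvature of $g$ at its mode enters both coefficients of (3) and cancels. At $\lambda=g_*$, with $z=u-p$ small, the equation reduces to $(z^2H')'+2H=0$. Its solutions $|z|^{(-1\pm i\sqrt7)/2}$ oscillate on a logarithmic scale.

### 5.3 Extension to Exact Sampling

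Vanilla RS is exact, so we also ask what is achievable without error. Put $\log^{(0)}n=n$ and $\log^{(i+1)}n=\max\big(1,\log(\log^{(i)}n)\big)$.

**Theorem 5.4.** *Let $n\ge3$ be odd and $k=(n+1)/2$. With absolute implied constants,*
$$C^{\rm ex}(\boldsymbol t)=\Theta\big(\sqrt n+n\max_j\omega_j\alpha_j\big).$$
*The infimum over $m$-bucketings is $\Theta\big(\sqrt{n\log^{(r)}n}\big)$, where $r=\lfloor(m-1)/2\rfloor$.*

Reaching $O(\sqrt n)$ draws per median thus takes $\Theta(\sqrt n)$ buckets with vanilla RS. It takes $\Theta(\log^*n)$ buckets with the best exact sampler, and two with the best faithful one.

## 6 Conclusion

We have identified the value of $m$ buckets as an eigenvalue and the best buckets as nodal intervals. One known quantile comes within a factor of two of what any finite number of quantiles can achieve, and further quantiles close the gap geometrically. With no known quantile, estimating $F$ from the draws saves at most $2g_*$ draws per copy.

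## 7 Appendix

Besides elementary facts about linear differential equations, we use the following standard results.

**Fact A** (Wald's identity [17] and data processing). If $\log(dF/dF')$ is bounded, the divergence between a sampler's output laws under $F$ and $F'$ is at most $\mathbb E_F(N)\,\mathrm{KL}(F\|F')$.

**Fact B** (Posner 1975 [18]). $\mathrm{KL}$ is jointly lower semicontinuous under weak convergence on $\mathbb R$.

**Fact C** (Reiss 1989 [19, Section 4.5]). Let $V_1,\dots,V_L$ be i.i.d. with CDF $\Phi$, supported on an interval, with a smooth positive density in its interior. Suppose $r_l/L\to q_l$, where $0<q_1<\dots<q_{d-1}<1$. Then $\big(\sqrt L(V_{(r_l)}-\Phi^{-1}(r_l/L))\big)_l$ converges in total variation to $\big(\mathbb B(q_l)/\Phi'(\Phi^{-1}(q_l))\big)_l$, where $\mathbb B$ is a standard Brownian bridge.

Cauchy–Schwarz on either side of $u$ shows that a test function supported in $[s,t]$ satisfies
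$$H(u)^2\le\frac{(u-s)(t-u)}{t-s}\,D(H)\qquad(s\le u\le t).\tag{4}$$
Since $g\kappa\,u(1-u)$ is bounded, $Q$ is continuous in the norm $\sqrt D$. It therefore suffices to take the supremum defining $\Lambda(I)$ over smooth functions compactly supported inside $I$.

For any test function, $H/u$ and $H/(1-u)$ are bounded. With $\ell=g'/g=a/u-b/(1-u)$, it follows that
$$g(u+\epsilon H(u))=g(u)\exp\big(\epsilon\,\ell(u)H(u)+O(\epsilon^2)\big)\quad\text{uniformly in }u.\tag{5}$$

### 7.1 Continuous Problem

**Lemma 1.** *Let $F_0$ be continuous and $H$ a nonzero test function. Suppose a sampler of cost $c$ is faithful on a class containing $F_\epsilon=F_0+\epsilon H(F_0)$ for all small $\epsilon\ge0$. Then $Q(H)\le c\,D(H)$.*

*Proof.* Take $\epsilon=M^{-1/2}$. Since $\int H'=0$,
$$\mathrm{KL}(F_0\|F_\epsilon)=-\int_0^1\log(1+\epsilon H')=\frac{D(H)+o(1)}{2M}.$$
The function $S=(gH)'/g=H'+\ell H$ is bounded, with $\int gS=0$ and $\int gS^2=Q:=Q(H)$. If $Y$ is a true order statistic under $F_\epsilon$, then by (5), $F_0(Y)$ has density
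$$g(u+\epsilon H)(1+\epsilon H')=g\,\big(1+\epsilon S+O(\epsilon^2)\big).$$
For an ideal batch, the central limit theorem now shows that $M^{-1/2}\sum_iS(F_0(Y_i))$ tends to $\mathcal N(0,Q)$ under $F_0$ and to $\mathcal N(Q,Q)$ under $F_\epsilon$. By faithfulness, the sampler's outputs have the same limits. The divergence between these limits is $Q/2$, so Facts A and B give $Q/2\le c\,D(H)/2$. □

**Theorem 4.1** (restated). *$C(\boldsymbol t)=\max_j\Lambda(I_j)$.*

*Proof.* If $F_0\in\mathcal F$ and $H$ is supported in $I_j$, then $F_\epsilon\in\mathcal F$ for small $\epsilon$. Lemma 1 gives the lower bound.

For the upper bound, fix $\lambda>\max_j\Lambda(I_j)$. Algorithm 1, run with Algorithm 2 in every bucket, has cost $\lambda$ for any choice of meshes. It remains to bound the error in one bucket $I=[s,t]$ as $M'\to\infty$. We compare the sorted output with an *ideal batch*, meaning $M'$ sorted i.i.d. variables with density $g/\omega(I)$ on $I$.

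Take two end cells of length $\eta$, and split $[s+\eta,t-\eta]$ into cells of length $\rho$. We choose $\eta$ small and then $\rho$ small. Constants in this proof may depend on $n$, $k$ and $I$.

*Step 1: failure is unlikely.* We claim that
$$\omega(J_l)\mu(J_l)<\lambda|J_l|\quad\text{for every }l.\tag{6}$$
In every cell, $\omega(J_l)/|J_l|\le\max_Ig<\lambda$. By (1), a middle cell has $\mu\le1+n\rho/\eta$, and an end cell touching neither $0$ nor $1$ has $\mu=1+O(\eta)$. An end cell touching $0$ or $1$ has $\mu\le n$ and $\omega(J_l)/|J_l|=O(\eta)$, because $g(0)=g(1)=0$. This proves (6).

Gap $l$ contains $(\lambda|J_l|+o_{\mathbb P}(1))\nu$ draws. By the law of large numbers, step 4 asks for $(\omega(J_l)\mu(J_l)+o_{\mathbb P}(1))\nu$ of them. The failure probability therefore tends to zero. At a price of $o(1)$ in total variation, we may pretend that each gap has an unlimited supply of independent uniform points.

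*Step 2: the landmarks have the right law.* Let $Z_l$ be the element of rank $r_l$ in the ideal batch. By Fact C, $\sqrt\nu(Z-\tau)$ converges in total variation to the vector
$$y_l=\mathbb B_I(G(\tau_l))/g(\tau_l),\qquad 0<l<d,\tag{7}$$
where $\mathbb B_I$ is a Brownian bridge on $[G(s),G(t)]$. Its law is $\mathcal N(0,\Sigma)$.

Let $\tilde Z$ be the sampler's landmarks. For each fixed $\xi$, Fact C applied to the uniform law on $I$ shows that $\sqrt\nu(\tilde Z-\tau)$ converges in total variation to $\mathcal N(\xi,\Sigma_0)$. Averaging over $\xi$ by dominated convergence gives $\mathcal N(0,\Sigma)$ again. Hence the laws of $Z$ and $\tilde Z$ are at distance $o(1)$.

*Step 3: the remaining outputs.* Condition both batches on having landmarks $\tau+y/\sqrt\nu$, with $y$ fixed. In both, the gaps are independent, and gap $l$ holds $\omega(J_l)\nu+O(1)$ i.i.d. outputs, the same number in each batch.

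Parametrize this gap by $u+H_y(u)/\sqrt\nu$ with $u\in J_l$, which is an affine map. For the sampler, relative positions have law $P_{J_l}$, so $u$ has density proportional to $g(u)$. For the ideal batch, its density is proportional to $g(u+H_y(u)/\sqrt\nu)$. By (5), the divergence between these two densities is
$$\frac{\mathrm{Var}(\ell H_y)}{2\nu}+O(\nu^{-3/2}),$$
where the variance is taken under the first. The total conditional divergence thus tends to $\mathcal E(y)/2$, where
$$\mathcal E(y)=\sum_{l=1}^d\min_{c\in\mathbb R}\int_{J_l}g\,(\ell H_y-c)^2 .$$
By Step 2, Pinsker's inequality and the reverse Fatou lemma, the limit superior of the error is at most $\frac12\sqrt{\mathbb E\,\mathcal E(y)}$, with $y$ as in (7).

*Step 4: bounding $\mathbb E\,\mathcal E(y)$.* On $J_1$ we have $H_y=y_1(u-s)/\eta$. If $s>0$, then $\ell$ is bounded there. If $s=0$, the term $aH_y/u$ is constant and $b/(1-u)$ is bounded. In either case $\ell H_y$ is within $O(|y_1|)$ of a constant. Since $\mathbb E(y_1^2)\le\omega(J_1)/g(\tau_1)^2$, this cell contributes
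$$O\big(\omega(J_1)^2/g(\tau_1)^2\big)=O(\eta^2).$$
The last cell is symmetric.

On $[s+\eta,t-\eta]$, both $\ell$ and $1/g$ are Lipschitz. The oscillation of $\ell H_y$ on a middle cell is therefore $O_\eta(|y_l-y_{l-1}|+\rho|y_l|)$. By (7), its second moment is $O_\eta(\rho)$. Summing with weights $\omega(J_l)$ gives
$$\mathbb E\,\mathcal E(y)=O(\eta^2)+O_\eta(\rho).$$

This can be made arbitrarily small. Refining the mesh slowly enough as $M'$ grows makes the error tend to zero. Every $M_j$ tends to infinity in probability, so Algorithm 1 is faithful. Finally, let $\lambda$ decrease to $\max_j\Lambda(I_j)$. □

### 7.2 Bucketing Problem

From here on, all implied constants are absolute. The next two lemmas have mirror images on $[0,p]$, obtained by exchanging $a$ and $b$.

**Lemma 2.** *Every test function supported in an interval $J\subseteq[p,1]$ satisfies $\int g\kappa H^2\le D(H)\int_J|g'|$.*

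*Proof.* For $p\le u<1$, we have $|g'|=g\,(a+b)(u-p)/(u(1-u))$ and $a(1-u)\le bu$. Since $(a+b)(1-p)=b$,
$$g\kappa\,\frac{(u-p)(1-u)}{1-p}=|g'|\Big(\frac{a(1-u)^2}{bu}+u\Big)\le|g'| .$$
Now apply (4) on $[p,1]$ and integrate over $J$. □

**Lemma 3.** *Let $\lambda=g_*(1+\delta)$ with $0<\delta\le1$. Every nonzero solution of (3) has $\frac{\sqrt7}{4\pi}\log\frac1\delta+O(1)$ zeros in $(p,1)$.*

*Proof.* Put $z=(u-p)\sqrt{\kappa(p)}$ and $W(z)=\log(g_*/g(u))$. Then $W(0)=W'(0)=0$ and $W''=\kappa(u)/\kappa(p)$. Because $p^2\kappa(p)\ge1$ and $(1-p)^2\kappa(p)\ge1$, both $u/p$ and $(1-u)/(1-p)$ lie within $z$ of $1$. Hence, for $0\le z\le\frac12$, we have $u<1$ and
$$(1+z)^{-2}\le W''\le(1-z)^{-2},\qquad \tfrac29z^2\le W\le2z^2 .$$
Equation (3) becomes $(PH_z)_z+qH=0$, where $P=\delta+1-e^{-W}$ and $q=e^{-W}W''$. On $[0,\frac12]$,
$$P=\delta+\tfrac12z^2+O(z^3),\qquad P\ge\delta+\tfrac19z^2,\qquad q=1+O(z),\qquad q\le4.\tag{8}$$
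We count zeros in three ranges.

*The range $0\le z\le\sqrt\delta/2$.* Sturm comparison with $\delta H_{zz}+4H=0$ shows that zeros are at least $\pi\sqrt\delta/2$ apart. There is at most one.

*The range $z\ge\frac12$.* Here $\lambda-g\ge g_*/36$, by (8) and the monotonicity of $g$. Let $J$ join two consecutive zeros. Multiplying (3) by $H$, integrating, and using Lemma 2 gives
$$\frac{g_*}{36}\int_JH'^2\le\int_J(\lambda-g)H'^2=\int_Jg\kappa H^2\le\int_JH'^2\cdot\int_J|g'| .$$
Since $\int_p^1|g'|=g_*$, there are at most $36$ such intervals.

*The range $\sqrt\delta/2\le z\le\frac12$.* With $V=PH_z/z$, the equation reads
$$zH_z=\frac{z^2}{P}V,\qquad zV_z=-qH-V .$$
By (8), $z^2/P=2+O(z+\delta/z^2)$. The complex function $\zeta=2V+\frac{1+i\sqrt7}2H$ never vanishes, and $|H|+|V|=O(|\zeta|)$. Substitution gives
$$\frac{z\,\zeta_z}{\zeta}=\frac{-1+i\sqrt7}{2}+O\Big(z+\frac{\delta}{z^2}\Big).$$
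On this range $\int(z+\delta/z^2)\,dz/z\le\frac52$. Thus $\arg\zeta$ increases by $\frac{\sqrt7}4\log\frac1\delta+O(1)$.

The zeros of $H$ are the points where $\arg\zeta\in\pi\mathbb Z$. At each of them, $(\arg\zeta)_z=\sqrt7\,z/(4P)>0$. Each multiple of $\pi$ is therefore met at most once, and the count follows. □

**Theorem 5.1** (restated). *There is exactly one eigenfunction, up to scale, with $m-1$ interior zeros. These zeros uniquely minimize $C$ over $m$-bucketings, and the minimum is its eigenvalue $\lambda_m$. The $\lambda_m$ decrease strictly and are the only eigenvalues.*

*Proof.* *Existence.* Put $K=(\lambda-g)H'$. A $C^1$ solution on $[0,p]$ with $H(0)=0$ satisfies
$$H(u)=\int_0^u\frac K{\lambda-g},\qquad K(u)=K(0)-\int_0^ug\kappa H .$$
Since $ug\kappa$ is bounded on $[0,p]$, Picard iteration for $K$ gives a unique solution for each $K(0)$, depending continuously on $\lambda$. The same holds at the right endpoint. In particular, eigenfunctions with the same eigenvalue are proportional. All their zeros in $[0,1]$ are simple, and hence finite in number.

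Take the left solution with $K(0)=1$. Let $\vartheta_-(\lambda)$ be the continuous argument of $K+iH$, started at $0$ and evaluated at $p$. Define $\vartheta_+(\lambda)$ from $-K+iH$ in the same way, starting at $u=1$ with $K(1)=-1$. On the way to $p$, both arguments cross multiples of $\pi$ only upwards, and do so exactly at zeros of $H$.

The sum $\vartheta=\vartheta_-+\vartheta_+$ is continuous. It tends to $0$ as $\lambda\to\infty$, since then $H\to0$ and $K\to\pm1$ uniformly. By Lemma 3 and its mirror image,
$$\vartheta\big(g_*(1+\delta)\big)=\frac{\sqrt7}2\log\frac1\delta+O(1)\qquad(0<\delta\le1).\tag{9}$$
So for each $m\ge1$, some $\lambda_m>g_*$ has $\vartheta(\lambda_m)=m\pi$. The two vectors $(K,H)$ are then parallel at $p$. After rescaling, the two solutions join into an eigenfunction $H$, along which $\arg(K+iH)$ runs from $0$ to $m\pi$. It has exactly $m-1$ interior zeros.

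*The cost of a nodal interval.* Let $0=t_0^*<\dots<t_m^*=1$ be the zeros of $H$, and let $I=[t^*_{j-1},t^*_j]$. Multiplying (3) by $H$ and integrating gives
$$Q(H1_I)=\lambda_mD(H1_I).\tag{10}$$
For smooth $\psi$ compactly supported inside $I$, integration by parts gives Jacobi's identity
$$\lambda_mD(\psi)-Q(\psi)=\int_I(\lambda_m-g)H^2\big((\psi/H)'\big)^2\ge0 .$$
Hence $\Lambda(I)=\lambda_m$, and Theorem 4.1 gives $C(\boldsymbol t^*)=\lambda_m$.

Moreover, $\Lambda(I')>\lambda_m$ for every interval $I'\supsetneq I$. Otherwise $H1_I$ would maximize $Q/D$ on $I'$. It would then solve (3) weakly inside $I'$, and so be $C^1$ there. But it has a corner at an endpoint of $I$ interior to $I'$.

*Optimality.* Let $\boldsymbol t\ne\boldsymbol t^*$ be another $m$-bucketing. If some $t_j>t_j^*$, take the first such $j$. Otherwise, take the last $j$ with $t_{j-1}<t_{j-1}^*$. In either case $I_j\supsetneq[t^*_{j-1},t^*_j]$, so $C(\boldsymbol t)>\lambda_m$.

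This argument applies to any eigenfunction with $m-1$ interior zeros, so its eigenvalue must be $\min_{\boldsymbol t}C(\boldsymbol t)=\lambda_m$. The list of eigenvalues is therefore complete. Splitting a bucket shows that $\lambda_{m+1}\le\lambda_m$. Equality is impossible, because the two eigenfunctions are not proportional. □

**Theorem 5.2** (restated). *Knowing $m-1$ expectations of bounded functions does not allow a cost below $\lambda_m$.*

*Proof.* The restrictions of the $m$th eigenfunction to its nodal intervals span an $m$-dimensional space of test functions. Their supports overlap only at endpoints, so (10) gives $Q=\lambda_mD$ on this space. It contains a nonzero $H$ satisfying the $m-1$ linear conditions $\int\varphi_i\,H'(F_0)\,dF_0=0$. Then $F_0+\epsilon H(F_0)$ belongs to the class for small $\epsilon$, and Lemma 1 applies. □

**Theorem 5.3** (restated). *$n-2g_*\le\lambda_1<n$, $\lambda_2\le2g_*$, and $\lambda_m/g_*-1=\Theta(e^{-2\pi m/\sqrt7})$ for $m\ge2$.*

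*Proof.* By (2) and Lemma 2, $\Lambda([p,1])\le2g_*$, and likewise $\Lambda([0,p])\le2g_*$. Hence $\lambda_2\le2g_*$. For $m\ge2$ we may therefore apply (9) to $\delta_m=\lambda_m/g_*-1\le1$. This gives
$$m\pi=\frac{\sqrt7}2\log\frac1{\delta_m}+O(1),$$
which is the asserted rate.

For $\lambda_1=\Lambda([0,1])$, let $Y$ be the $k$th smallest of uniform variables $U_1,\dots,U_n$. For any test function,
$$\mathbb E\Big(\sum_iH'(U_i)\,\Big|\,Y=u\Big)=H'+\frac{aH}u-\frac{bH}{1-u}=\frac{(gH)'}g .$$
The law of total variance yields
$$nD(H)-Q(H)=\int_0^1g(u)\Big[a\,\mathrm{Var}\big(H'(U_1)\mid U_1<u\big)+b\,\mathrm{Var}\big(H'(U_1)\mid U_1>u\big)\Big]du .$$
For the first eigenfunction, $H'$ is continuous and nonconstant. The right side is then positive, so $\lambda_1<n$.

Now take $H'=1_{u<p}-p$, for which $D(H)=p(1-p)$. For $u>p$, the integrand is
$$g\,\frac{ap(u-p)}{u^2}=|g'|\,\frac{p^2(1-u)}u\le|g'|\,p(1-p).$$
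The same bound holds for $u<p$ by symmetry. Since $\int_0^1|g'|=2g_*$, we get $Q(H)\ge(n-2g_*)D(H)$. □

### 7.3 Exact Sampling

Here $a=b=(n-1)/2$, $g=g_*(4u(1-u))^a$ and $g_*=\Theta(\sqrt n)$.

**Theorem 5.4** (restated). *$C^{\rm ex}(\boldsymbol t)=\Theta(\sqrt n+n\max_j\omega_j\alpha_j)$, and its infimum over $m$-bucketings is $\Theta\big(\sqrt{n\log^{(r)}n}\big)$.*

*Proof.* Consider a bucket $I=[s,t]$ of length $\alpha$ and mass $\omega$.

*Upper bound.* By symmetry, assume $s+t\le1$. With $u=s+\alpha v$,
$$u(1-u)=A+Bv+\alpha^2v(1-v),\qquad A=s(1-s)\ge0,\quad B=\alpha(1-s-t)\ge0 .$$
Expand the $a$th power of this sum. A term with $i$ factors $Bv$ and $l$ factors $\alpha^2v(1-v)$ is a nonnegative multiple of $v^{i+l}(1-v)^l$. It is thus proportional to the density of the $(i+l+1)$th smallest of $i+2l+1$ uniforms. This writes $P_I$ as a mixture of order statistics, which gives an exact continuous sampler.

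Given $v$, the triple $(a-i-l,i,l)$ is multinomial, with probabilities proportional to the three summands. The bucket's cost in Algorithm 1 is $\omega/\alpha$ times the mean number of draws per output, namely
$$\int_0^1g(u)\Big(1+a\frac{Bv+2\alpha^2v(1-v)}{u(1-u)}\Big)dv=g(t)+a\alpha^2\int_0^1\frac{v\,g(u)}{u(1-u)}dv .$$
The equality follows by subtracting $\frac d{dv}(v\,g(u))$ from the integrand. The result is at most $g_*+a\alpha\int_I g/(u(1-u))\,du$.

The last integrand is at most $\frac{16}3g$ on $[\frac14,\frac34]$, and at most $4g_*(3/4)^{a-1}$ elsewhere. Since $a(3/4)^{a-1}$ is bounded, the cost is $O(\sqrt n+n\omega\alpha)$.

*Lower bound.* Theorem 4.1 gives $C^{\rm ex}\ge g_*$. By symmetry, now assume $s+t\ge1$. Let $u_0=\max(s,\frac12)$, so that $t-u_0\ge\alpha/2$.

Let $\phi$ be the continuous increasing map that is the identity outside $I$, equals $t-(t-u)/4$ on $[s+\epsilon,t]$, and is affine on $[s,s+\epsilon]$. If $F\in\mathcal F$, then $\phi\circ F\in\mathcal F$, and
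$$\mathrm{KL}(F\|\phi\circ F)=-\int_I\log\phi'\le\alpha\log4 .$$
The divergence between the corresponding order statistics is
$$\Delta_\epsilon=\int_Ig\log\frac g{(g\circ\phi)\,\phi'} .$$

The part over $[s,s+\epsilon]$ is at least $\int_s^{s+\epsilon}g\log(\epsilon g/g_*)$, which tends to $0$ with $\epsilon$. On the rest of $I$, we have $\phi\ge u_0+\alpha/4$. Since $\kappa\ge8a$ and $g'(u_0)\le0$, this gives $g\circ\phi\le g(u_0)e^{-a\alpha^2/4}$. Also, concavity of $\log g$ and integration by parts give
$$\int_Ig\log\frac{g(u_0)}g\le\int_I(u_0-u)g'\le\omega .$$
Therefore
$$\liminf_{\epsilon\to0}\Delta_\epsilon\ge\omega\big(\log4-1+a\alpha^2/4\big)\ge a\omega\alpha^2/4 .$$
For an exact sampler, Fact A gives $M\Delta_\epsilon\le\mathbb E_F(N)\,\alpha\log4$. Its cost is thus at least $a\omega\alpha/(4\log4)$.

*A good bucketing.* Put $\Gamma=\sqrt n\max_j\omega_j\alpha_j$, so that $C^{\rm ex}=\Theta(\sqrt n(1+\Gamma))$. Write $L_i=\log^{(i)}n$. We use the coordinate $y=\sqrt n(u-\frac12)$, whose endpoints are $\pm\frac12\sqrt{L_0}$.

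Place thresholds at $\pm\frac12\sqrt{L_i}$ for $1\le i\le r$, ignoring repetitions. By Hoeffding's inequality, the median exceeds $y>0$ with probability at most $e^{-2y^2}$. The bucket between $\frac12\sqrt{L_{i+1}}$ and $\frac12\sqrt{L_i}$ therefore has mass at most $L_i^{-1/2}$ and width at most $\frac12\sqrt{L_i}$. The central bucket has width $\sqrt{L_r}$. Hence $\Gamma\le\sqrt{L_r}$ with at most $2r+1\le m$ buckets. Adding thresholds does not increase $\Gamma$.

*No bucketing is better.* An $m$-bucketing has at most $2r+1$ thresholds. So one side, say $y>0$, has only $r'\le r$ of them. Adjoin the endpoints to obtain $0=y_0<y_1<\dots<y_{r'+1}=\sqrt n/2$.

On $[0,\sqrt n/4]$, the density of the median in this coordinate is
$$n^{-1/2}g_*(1-4y^2/n)^a=\Omega(e^{-4y^2}).$$
If $y_{i+1}>2(y_i+1)$, then $y_i+1<\sqrt n/4$. The bucket containing $[y_i,y_{i+1}]$ then has mass $\Omega(e^{-4(y_i+1)^2})$ and width at least $y_{i+1}/2$. Whether or not this case occurs, for an absolute constant $c_3$,
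$$y_{i+1}\le c_3(1+\Gamma)e^{8y_i^2}.$$

Set $z_i=c_4\big(y_i^2+(1+\Gamma)^2\big)$. For a large absolute constant $c_4$, we have $z_i\ge1$, $z_{r'+1}\ge n$, and
$$z_{i+1}\le c_4(c_3^2+1)(1+\Gamma)^2e^{16y_i^2}\le e^{z_i}.$$
Taking logarithms $r'$ times gives $z_1\ge L_{r'}\ge L_r$. Since $y_0=0$, we also have $z_1=O((1+\Gamma)^2)$. Thus $1+\Gamma=\Omega(\sqrt{L_r})$. □

### 7.4 Closing Remarks

For $k\in\{1,n\}$ we have $\max g=n$. Lemma 1 still applies, and shows that no finite bucketing improves on $n$ draws per copy.

Our costs count draws in the limit $M\to\infty$, with $n$, $k$ and $m$ fixed. We have not bounded the batch size at which the landmark sampler reaches a given error. For exact samplers, we have treated only the median and have not determined the leading constant.
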